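\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,booktabs,amsmath,amssymb,amsthm}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pl}[1]{\langle #1\rangle}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{Random Rank for Many Facilities: Universal Truthfulness and Proportional Fairness on the Line and Beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When $k$ facilities are shared by $n=kq$ agents, any $q$ agents have a claim to one facility. We express this claim by applying the single-facility axiom of Strong Proportionality to every set of $q$ agents. Our main theorem shows that on an interval, universal truthfulness and Strong Proportionality in expectation determine the lottery at every profile of distinct locations: the mechanism must draw $r$ uniformly from $\{1,\dots,q\}$ and place facilities at the agents of ranks $r,r+q,r+2q,\dots$. The theorem holds for every $k$ dividing $n$ and assumes no anonymity, continuity or efficiency. We also prove a deterministic counterpart. When $k+1$ divides $n+1$, a strategyproof mechanism that serves every group of more than $n/(k+1)$ co-located agents must select the $k$ evenly spaced quantiles of any profile of distinct locations. Finally, for $k,q\ge2$, we show that universal truthfulness and Strong Proportionality in expectation are compatible on a network if and only if it is a path or a cycle, and in Euclidean space only in dimension one.
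\end{abstract}

\section{Introduction}
In the facility location problem, agents report where they are and a mechanism decides where to build. Each agent wants a facility nearby. The model covers the siting of schools and libraries, as well as the selection of representatives along a political spectrum. In both applications, agents should have no reason to lie, and groups should be served in proportion to their size.

For one facility on an interval, Aziz, Lam, Suzuki and Walsh \cite{ALSW} identified how these goals can be combined. Their Random Rank mechanism selects a uniformly random order statistic. They proved that no other mechanism is universally truthful, universally anonymous and Strongly Proportional in expectation, and they left multiple facilities and higher dimensions open. The case of multiple facilities is especially important, as proportional representation is chiefly concerned with dividing several seats among several groups.

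The single-facility proof starts from the fact that anonymous strategyproof mechanisms are medians with fixed phantom points, which goes back to Moulin \cite{Moulin}. With several facilities, we have no such description to start from. An agent cares only about its nearest facility, so a strategyproof mechanism may let the agent's report move distant facilities, even discontinuously. Known characterizations rely on further conditions, such as continuity or a bounded approximation ratio. We show that proportional fairness is itself enough for a characterization.

\paragraph{Contributions}
We call a set of $q=n/k$ agents a \emph{quota}, and require that a quota occupying at most two locations receives the guarantee that Strong Proportionality would give it with a facility of its own. Our main contribution is that this requirement and universal truthfulness force a single lottery at every profile of distinct locations on an interval. In particular, they force every agent's location to be chosen with probability $k/n$, and exactly one of any $q$ consecutive agents to be chosen ex post. For $q\ge3$, the fairness axiom by itself says nothing about these profiles.

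Secondly, we extend the characterization of the median by strategyproofness and majority rule to any number of facilities. Thirdly, we determine the networks and Euclidean spaces in which the axioms of our main theorem can be satisfied. Table~\ref{tab} lists the results and their assumptions. Proofs not given in the main text appear in the appendix.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Domain}&\textbf{Axioms}&\textbf{Number of agents}&\textbf{Result}\\
\midrule
Interval&UT, Strong Prop.&$n=kq$&Only Random Rank$^*$\\
Interval&SP, Droop Prop.&$n=(k+1)q-1$&Only Quantile$^*$\\
Cycle&UT, Strong Prop.&$n=kq$&Possible\\
Network with a branch point&UT, Strong Prop.&$n=kq$; $k,q\ge2$&Impossible\\
$\R^m$, $m\ge2$&UT, Strong Prop.&$n=kq$; $k,q\ge2$&Impossible\\
\bottomrule
\end{tabular}
\caption{Summary of results. UT stands for universally truthful, and SP for deterministic and strategyproof. $^*$At profiles of distinct locations.}
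\label{tab}
\end{table}

\section{Related Work}
\paragraph{Randomized social choice functions.}
The closest work is \cite{ALSW}, which treats $k=1$. The multi-facility lottery we characterize is built from known parts. It is systematic sampling \cite{Madow} from the sorted reports, and each realization is a percentile mechanism in the sense of Sui, Boutilier and Sandholm \cite{SBS}. Our contribution is its uniqueness. Recent papers design randomized multi-facility mechanisms that are strategyproof in expectation \cite{AMS,Jia}, with the different goal of approximating the social cost.

\paragraph{Facility location problems.}
Miyagawa \cite{Miyagawa} and Bochet and Gordon \cite{BG} characterize multi-facility rules using efficiency and solidarity axioms. Heo \cite{Heo} characterizes double median rules for two facilities by strategyproofness, anonymity, continuity and a `users only' condition, and also discusses multiple median rules. Schummer and Vohra \cite{SV} study one facility on a network.

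Fotakis and Tzamos \cite{FT} characterize deterministic strategyproof two-facility mechanisms with a bounded approximation ratio on the line. They also rule out such mechanisms on a star, and anonymous ones for $k\ge3$. We borrow several ideas from them and from Lu et al.\ \cite{Lu}: moving co-located agents together, examining holes in option sets, starting from well-separated profiles, and inducting on the number of locations. Their theorems do not apply here, since our axioms do not imply a bounded ratio.

\paragraph{Fairness in collective decision problems.}
Proportionality axioms for one facility are studied in \cite{ALLW}. The entitlement of $n/k$ agents to a facility underlies proportional clustering \cite{Chen,ALCV} and proportional sortition \cite{EM}. Peters \cite{Peters} shows that proportionality conflicts with strategyproofness in approval-based committee voting. Aziz et al.\ \cite{ALCV} obtain a conflict for anonymous clustering rules, using a single center in three dimensions. Our impossibility result allows randomization and does not assume anonymity.

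\section{Preliminaries}
Let $N=\{1,\dots,n\}$ be the set of agents and let $(X,d)$ be the domain. Except in Section~\ref{sec:beyond} and its proofs, $X$ is a nondegenerate interval of $\R$, such as $[0,1]$ or $\R$ itself. For a profile $x\in X^n$, we write $x_{(1)}\le\dots\le x_{(n)}$ for the sorted locations. A \emph{placement} of a set of agents is a choice of their reports.

A \emph{deterministic mechanism} $f$ maps each profile to a nonempty set $f(x)\subseteq X$ of at most $k$ facilities. A point is \emph{open} if it lies in $f(x)$. The cost of agent $i$ is its distance $d(x_i,f(x))$ to the nearest facility. A \emph{randomized mechanism} is a randomly drawn deterministic mechanism, with $d(t,f(x))$ measurable for all $t$ and $x$. Thus the outcomes at different profiles are defined on one probability space.

\begin{definition}[Strategyproof]
A deterministic mechanism $f$ is \emph{strategyproof} if $d(x_i,f(x))\le d(x_i,f(x_i',x_{-i}))$ for all $x$, $i$ and $x_i'$.
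\end{definition}

A deterministic mechanism is \emph{anonymous} if permuting the reports never changes its outcome. A randomized mechanism is \emph{universally truthful} if all its realizations are strategyproof, and \emph{universally anonymous} if they are all anonymous.

\subsection*{Moving Groups of Agents}
We use the following standard facts \cite{Lu,FT}.

\begin{lemma}\label{lem:basic}
Let $f$ be deterministic and strategyproof. Fix the reports outside a set $S$, and let $F(t)$ be the outcome when all of $S$ reports $t$.
\begin{enumerate}
\item[(a)] No placement of $S$ yields a facility closer to $t$ than $d(t,F(t))$. In particular, an open point stays open when agents move to it.
\item[(b)] Given a set $R$ of reports, define the \emph{option set} $O$ as the closure of $\bigcup_{t\in R}F(t)$. For each $t\in R$, the set $F(t)$ contains a point of $O$ nearest to $t$.
\item[(c)] Let $X$ be an interval, and let $R$ be a dense subset of $[u,v]$ containing $u$ and $v$. If $u\notin F(u)$ and $v\in F(v)$, then some $b\in(u,v]$ lies in $F(t)$ for all $t\in R$ slightly below $b$. The mirror image also holds.
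\end{enumerate}
\end{lemma}
\begin{proof}
For (a), start from any placement of $S$ and change the reports to $t$ one at a time. By strategyproofness, no step increases the distance from $t$ to the outcome. Part (b) follows. For (c), part (b) gives $u\notin O$. Let $b=\min(O\cap[u,v])$. This is the unique point of $O$ nearest to any $t\in(\frac{u+b}{2},b)$.
\end{proof}

\section{Proportional Fairness Axioms}
Our main axiom gives each quota the guarantee of \cite{ALSW}, regardless of where the other agents are.

\begin{definition}[Strong Proportionality in expectation]
Let $n=kq$. A mechanism $f$ satisfies \emph{Strong Proportionality in expectation} if the following holds at every profile $x$. Whenever a quota of $q$ agents is located in $\{\alpha,\beta\}$, and the set $S$ of its members at $\alpha$ is nonempty,
\[
\E[d(\alpha,f(x))]\le\frac{q-|S|}{q}\,d(\alpha,\beta).
\]
\end{definition}

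For $k=1$ the only quota is $N$, and we recover the original axiom. Taking $S$ to be the whole quota shows that $q$ co-located agents receive a facility almost surely. If $f$ is also universally truthful, then Lemma~\ref{lem:basic}(a), applied to a move of $S$ to $\beta$, gives
\begin{equation}\label{eq:post}
d(\alpha,f(x))\le d(\alpha,\beta)\quad\text{almost surely.}
\end{equation}

Deterministic strategyproof mechanisms already fail Strong Proportionality for $k=1$ \cite{ALSW}. For these mechanisms we use the Droop quota from voting theory, which for $k=1$ is a strict majority.

\begin{definition}[Droop Proportionality]
A deterministic mechanism satisfies \emph{Droop Proportionality} if it opens every location reported by more than $n/(k+1)$ agents.
\end{definition}

\section{Characterization of Random Rank for Many Facilities}
Throughout this section, $n=kq$.

\begin{definition}
The \emph{Random Rank} mechanism draws $r$ uniformly from $\{1,\dots,q\}$ and outputs
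\[
\rank^r(x):=\{x_{(r)},x_{(r+q)},\dots,x_{(r+(k-1)q)}\}.
\]
\end{definition}

\begin{theorem}\label{thm:main}
Let $X$ be an interval and $n=kq$. Random Rank is universally truthful, universally anonymous and Strongly Proportional in expectation.

Conversely, let $f$ be universally truthful and Strongly Proportional in expectation. At every profile $x$ of distinct locations, $f(x)$ has the same distribution as the output of Random Rank. If $f$ is also universally anonymous, there is a single uniform random variable $r\in\{1,\dots,q\}$ such that, for each such $x$, we have $f(x)=\rank^r(x)$ almost surely.
\end{theorem}
\begin{proof}
Each $\rank^r$ is anonymous. It is strategyproof because no agent can bring an order statistic closer by misreporting. Suppose that a quota is located in $\{\alpha,\beta\}$, with $S$ at $\alpha$. The agents between $\alpha$ and $\beta$, inclusive, hold at least $q$ consecutive ranks, so there is always a facility within distance $d(\alpha,\beta)$ of $\alpha$. The agents at $\alpha$ hold at least $|S|$ consecutive ranks, so $\alpha$ is open with probability at least $|S|/q$. This proves Strong Proportionality in expectation.

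The converse is immediate for $q=1$, so let $q\ge2$. Fix a profile of distinct locations and a countable dense set $D\subseteq X$ containing them. In this proof and in Lemmas~\ref{lem:two}--\ref{lem:all}, \emph{all reports lie in $D$ and all statements about outcomes hold almost surely}. There are then only countably many profiles, so we may discard all exceptional events at once. Facilities need not lie in $D$.

Label the agents so that the fixed profile is increasing, and divide them into the blocks $B_j=\{(j-1)q+1,\dots,jq\}$. Call a profile $x$ \emph{separated} if $x_1\le\dots\le x_n$ and $x_{jq}<x_{jq+1}$ for all $j<k$. Lemma~\ref{lem:all}, proved below, shows that at every separated profile
\begin{equation}\label{eq:blocks}
f(x)=\{x_{(j-1)q+r_j}:1\le j\le k\},
\end{equation}
where each random variable $r_j$ is uniform on $\{1,\dots,q\}$ and depends on $x$ only through the reports outside $B_j$. It remains to show that the blocks choose the same rank.

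\medskip
\noindent\textbf{Claim 1:} If $x_1<\dots<x_n$, then $r_1=\dots=r_k$.
\begin{proof}[Proof of Claim 1]
Fix $j<k$, an index $s\in\{1,\dots,q-1\}$, and the reports outside $B_j\cup B_{j+1}$. Split $B_j$ into its first $s$ agents $P$ and the remainder $P'$. Split $B_{j+1}$ likewise into $Q$ and $Q'$. We consider placements $y$ of $B_j$ and $z$ of $B_{j+1}$ that occur in separated profiles, with $P$ strictly below $P'$ and $Q$ strictly below $Q'$. The events
\[
U(z)=\{r_j\le s\}\qquad\text{and}\qquad V(y)=\{r_{j+1}\le s\}
\]
all have probability $s/q$, so any inclusion between two of them is an equality. We show that they all coincide, which proves the claim.

Suppose first that $P'$ is at a single point $p$, that $Q$ is at a single point $t>p$, and that $t-p$ is less than the distance from $p$ to $P$. Since $P'\cup Q$ is a quota, \eqref{eq:post} gives a facility in $[2p-t,t]$. On $U(z)\setminus V(y)$ there is no such facility. Hence
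\begin{equation}\label{eq:link}
U(z)=V(y)\quad\text{for these placements.}
\end{equation}

Call $y$ \emph{simple} if $P'$ is at a single point, and $z$ \emph{simple} if $Q$ is. Two simple placements $y$ with $P'$ at the same point have the same event $V$, as both satisfy \eqref{eq:link} with a common $z$. For the same reason, $V$ is unchanged if $P$ stays fixed and $P'$ moves up by less than its distance to $P$. These steps connect any two simple placements $y$, so $V(y)$ is one event $E$ for all of them. By \eqref{eq:link}, also $U(z)=E$ for every simple $z$.

Now let $z$ be a placement that is not simple, and consider a realization in $U(z)\setminus E$. Let $G$ consist of the members of $Q$ at its lowest location $t$. Obtain $z'$ by moving $G$ up to the next location of $Q$. Choose $y$ with $P$ at $p_0$ and $P'$ at $p$, where $p_0<p<t$ and $t-p_0$ is less than the distance from $t$ to $Q'$. Since $U(z)$ holds and $V(y)=E$ fails, the cost of $G$ at $(y,z)$ is $t-p_0$. If $U(z')$ failed, then $p$ would be open at $(y,z')$, contrary to Lemma~\ref{lem:basic}(a). The realization therefore lies in $U(z')\setminus E$. Repeating this step leads to a simple placement, for which that set is empty. Thus $U(z)\subseteq E$, and so $U(z)=E$.

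The mirror argument, which moves the highest group of $P'$ down, gives $E\subseteq V(y)$ and hence $V(y)=E$ for every $y$.
\end{proof}

By Claim 1, every strictly increasing profile has a common rank $r$. This rank is unchanged when a single block $B_j$ moves, since it equals $r_j$. Any two strictly increasing profiles can both be changed into their coordinatewise minimum by lowering $B_1,\dots,B_k$ in turn, and the intermediate profiles are strictly increasing. Hence one uniform random variable $r$ satisfies $f(x)=\rank^r(x)$ for all strictly increasing $x\in D^n$. This determines the distribution at the fixed profile.

Under universal anonymity, the same $r$ works for every ordering of the agents. Adding finitely many points to $D$ does not change $r$, because $r$ can be read off from any one profile of distinct locations. The last assertion follows.
\end{proof}

We now prove \eqref{eq:blocks}, passing from two groups to one quota and then to all $k$ blocks. In the next three lemmas, $f$ is universally truthful and Strongly Proportional in expectation.

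Let $I$ be a bounded open interval of $\R$ meeting $X$, let $B$ be a quota, and let $S$ be a nonempty proper subset of $B$. For $u<v$ in $I$, write $\pl{u,v}$ for the placement with $S$ at $u$ and $B\setminus S$ at $v$. It is \emph{tight} if every point within distance $v-u$ of $[u,v]$ lies in $I$.

\begin{lemma}\label{lem:two}
Fix the reports outside $B$. Suppose that every tight placement yields at most one facility in $I$. Then there is an event $E_S$ of probability $|S|/q$ such that at every $\pl{u,v}$, tight or not, $u$ is open on $E_S$ and $v$ is open off $E_S$.
\end{lemma}
\begin{proof}
Let $\pl{u,v}$ be tight. By \eqref{eq:post}, the nearest facilities of both groups lie in $I$, so they are the same point $w(u,v)$. The two costs sum to at least $v-u$, while Strong Proportionality bounds their expected sum by $v-u$. Both fairness bounds are therefore equalities, and
\begin{equation}\label{eq:mean}
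w(u,v)\in[u,v],\qquad \E[v-w(u,v)]=\frac{|S|}{q}(v-u).
\end{equation}

Write $w(t)=w(t,v)$. For $u\le t<t'<v$, Lemma~\ref{lem:basic}(a) at $t$ gives $w(t)\le w(t')$. At $t'$ it gives $|w(t)-t'|\ge w(t')-t'$. Since $w(t)\ge t$, these inequalities force $w(t)=w(t')$ whenever $t'-t<w(t')-t'$. Take $u'\in(u,v)$. If $w(u')>u'$, then moving from $u'$ down to $u$ in small steps shows that $w(u)=w(u')$. If $w(u')=u'$, then $w(u)\le u'$. In both cases,
\begin{equation}\label{eq:max}
w(u',v)=\max\{u',w(u,v)\}.
\end{equation}
Put $Z=\frac{v-w(u,v)}{v-u}\in[0,1]$ and $\lambda=\frac{v-u'}{v-u}\in(0,1)$. Equations \eqref{eq:mean} and \eqref{eq:max} give $\E[\min\{Z,\lambda\}]=\lambda\E[Z]$. But $\min\{Z,\lambda\}\ge\lambda Z$, with equality only for $Z\in\{0,1\}$. Thus $w(u,v)\in\{u,v\}$, and the event $\{w(u,v)=u\}$ has probability $|S|/q$.

By \eqref{eq:max} and its mirror image, this event is unchanged when $[u,v]$ is replaced by a subinterval. Any two tight placements are joined by a finite chain of tight placements whose intervals overlap. The event is therefore the same for all of them, and we call it $E_S$.

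Finally, let $\pl{u,v}$ be arbitrary. Suppose that $E_S$ holds but $u$ is not open. If $S$ moves to $v$, then $v$ is open. By Lemma~\ref{lem:basic}(c), some $b\in(u,v]$ is open at $\pl{t,v}$ for all $t$ slightly below $b$. Choose such a $t$ and a point $v'$ with $\frac{t+b}{2}<v'<b$ for which $\pl{t,v'}$ is tight. There the group $B\setminus S$ has cost $v'-t$. By reporting $v$, it obtains a facility at the smaller distance $b-v'$, a contradiction. The argument off $E_S$ is symmetric.
\end{proof}

\begin{lemma}\label{lem:one}
Let $Y$ be a set of placements of the agents outside $B$. Call a placement $z$ of $B$ in $I$ \emph{covered} if $f(z,y)$ meets $I$ for every $y\in Y$. Suppose that $f(z,y)$ has exactly one point in $I$ whenever $z$ is covered and $y\in Y$.

Then every placement of $B$ in $I$ is covered. Moreover, for each $y\in Y$ and each numbering of $B$, there is a uniform random variable $r\in\{1,\dots,q\}$ such that $z_r$ is the only facility in $I$ whenever $z_1\le\dots\le z_q$.
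\end{lemma}
\begin{proof}
Tight placements are covered by \eqref{eq:post}, so Lemma~\ref{lem:two} applies for each $y$. Write $E_s=E_{\{1,\dots,s\}}$, and let $E_q$ be the sure event. Moving agent $s+1$ to an open point keeps that point open, so a tight placement shows that $E_s\subseteq E_{s+1}$. Hence $r=\min\{s:E_s\text{ holds}\}$ is uniform.

We show that $z_r$ is open by induction on the number $m$ of locations in $z$, for all $y$ simultaneously. It then follows that $z$ is covered and that $z_r$ is the only facility in $I$. The case $m=1$ holds because $B$ is a quota, and $m=2$ is Lemma~\ref{lem:two}.

Let $m\ge3$. Fix $y$ and a division of $B$ into consecutive groups $G_1,\dots,G_m$, with variable locations $t_1<\dots<t_m$. Fix a realization, and let $G_j$ contain agent $r$. By induction, if $G_j$ merges with an adjacent group, their common location is open.

Suppose that $j\le m-2$. We first observe that there is never a facility $w\in(t_j,t_{j+1}]$. Otherwise, move $G_{j+1}\cup G_{j+2}$ to a point $t$ slightly below $w$. By Lemma~\ref{lem:basic}(a), there is then a facility within distance $w-t$ of $t$. It lies in $I$ and differs from $t_j$, contrary to the induction hypothesis. Now if $t_j$ were not open, Lemma~\ref{lem:basic}(c) would give a position $t$ for $G_j$ with a facility in $(t,t_{j+1}]$, which we have just excluded. So $t_j$ is open. The case $j\ge3$ is symmetric.

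The remaining case is $m=3$ and $j=2$. Since $G_2$ can open either $t_1$ or $t_3$ by moving there, its nearest facility $w$ lies in $[t_1,t_3]$. Together with the previous paragraph, this shows that all three-location placements are covered. Hence $w$ is the only facility in $I$. Call a placement \emph{bad} if $w<t_2$. By symmetry, it suffices to exclude bad placements.

Consider a bad placement, and let $O$ be the option set of $G_2$ for reports in $[t_1,t_3]$. Let $b\le t_3$ be the least point of $O$ above $t_2$, so that $(w,b)\cap O=\emptyset$. If $G_2$ reports a point $t$ in the upper half of $(w,b)$, the only facility in $I$ is $b>t$. However, $G_1$ has a facility within distance $t-t_1$, since it can merge with $G_2$. That facility must lie at or below $\inf I$. Therefore
\[
b-t_1>t_1-\inf I.
\]
Put $g=b-w$. Move $G_2$ to some $t_2'\in(w+0.4g,w+0.5g)$, which keeps $w$ open by Lemma~\ref{lem:basic}(b). Then move $G_1$ to some $t_1'\in(w+0.1g,w+0.2g)$. By Lemma~\ref{lem:basic}(a), there is now a facility in $[w,w+0.4g)$, so the new placement is bad. Furthermore,
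\[
t_1'-t_1>0.1(b-t_1)>0.1(t_1-\inf I).
\]
Repeating the construction makes $t_1$ arbitrarily large while it remains below the fixed point $t_3$. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:all}
Equation \eqref{eq:blocks} holds at every separated profile, with each $r_j$ uniform and depending on the profile only through the reports outside $B_j$.
\end{lemma}
\begin{proof}
Choose disjoint bounded open intervals $I_1,\dots,I_k$ around the blocks, and let each $B_j$ range over all placements in $I_j$. We prove the following statement by induction on $h$.
\begin{quote}
Fix the placements of $B_{h+1},\dots,B_k$. If every placement of $B_1,\dots,B_h$ yields at most $h$ facilities in $I_1\cup\dots\cup I_h$, then every such placement yields exactly one facility in each of $I_1,\dots,I_h$.
\end{quote}
The case $h=0$ is empty. For $h\ge1$, let $Y$ consist of all placements of $B_1,\dots,B_{h-1}$, together with the fixed reports. If a placement of $B_h$ in $I_h$ is covered, then for every $y\in Y$ at most $h-1$ facilities lie in the earlier intervals. By induction, each earlier interval contains exactly one, and hence so does $I_h$. This is the hypothesis of Lemma~\ref{lem:one}. All placements of $B_h$ are therefore covered, and the same count completes the induction.

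Taking $h=k$ shows that each $I_j$ always contains exactly one facility. Now fix the reports outside $B_j$ and apply Lemma~\ref{lem:one} to obtain $r_j$. Enlarging $I_j$ does not change $r_j$, as it can be read off from one placement with distinct locations. Any two placements of $B_j$ that give separated profiles lie in a common choice of $I_j$, so the same $r_j$ works for all of them.
\end{proof}

For $k=1$, every profile is separated after relabelling, so the proof determines the lottery at all profiles. This includes the lottery characterized in \cite{ALSW}, now without an anonymity assumption. Their AverageOrRandomRank mechanism shows that Theorem~\ref{thm:main} fails for $k=1$ if universal truthfulness is weakened to strategyproofness in expectation. The other two restrictions cannot simply be removed either.

\begin{remark}[Ties]
For $k,q\ge2$, some exception for tied reports is necessary. On $[0,1]$, modify $\rank^1$ so that it also opens $0$ when all agents report the same point $t$. This remains strategyproof: if the others report $t$, an agent below $t$ already has cost zero, and an agent above $t$ prefers $t$ to $0$. On the other hand, Theorem~\ref{thm:main} determines the lottery at every profile for mechanisms whose lottery varies continuously with the reports.
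\end{remark}

\begin{remark}[Divisibility]
If $k$ does not divide $n$, the natural axiom concerns sets of at least $n/k$ agents and uses the factor $\max\{0,1-k|S|/n\}$. Uniqueness can then fail. For $n=10$ and $k=4$, take a uniformly random cyclic shift of either the ranks $\{1,3,6,8\}$ or the ranks $\{1,3,5,8\}$. Both lotteries meet one, two and three consecutive ranks with probabilities $0.4$, $0.8$ and $1$, so both satisfy the axiom.
\end{remark}

\section{Deterministic Proportional Representation}
Suppose now that $n+1=(k+1)q$. Droop Proportionality then says that any $q$ co-located agents receive a facility.

\begin{definition}[Quantile Mechanism]
The \emph{Quantile} mechanism outputs $\{x_{(q)},x_{(2q)},\dots,x_{(kq)}\}$.
\end{definition}

\begin{theorem}\label{thm:droop}
Let $X$ be an interval and $n+1=(k+1)q$. The Quantile mechanism is strategyproof and Droop Proportional. Every deterministic mechanism with these two properties agrees with it at all profiles of distinct locations.
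\end{theorem}

For $k=1$, the mechanism is the median, and the divisibility condition is the usual requirement that $n$ be odd. Once again, anonymity is not assumed.

\section{Beyond the Line}\label{sec:beyond}
A \emph{network} is a finite connected graph whose edges are segments of positive length, with the shortest-path distance. Agents and facilities may lie anywhere on its edges. With one facility, Random Dictatorship is universally truthful and Strongly Proportional in expectation in every metric space. With $q=1$, every agent can be given its own facility. In all other cases, the shape of the domain matters.

\begin{theorem}\label{thm:beyond}
Let $n=kq$ with $k,q\ge2$. A network admits a mechanism that is universally truthful and Strongly Proportional in expectation if and only if it is a path or a cycle. The Euclidean space $\R^m$ admits one if and only if $m=1$.
\end{theorem}

The obstruction uses only four groups of agents. Near a point from which three rays leave, they can be paired into two quotas in different ways. Lemma~\ref{lem:two} constrains the outcome under each pairing, and the constraints are inconsistent.

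\section{Conclusion and Future Directions}
We have shown that, when $k$ divides $n$, universal truthfulness and Strong Proportionality in expectation single out Random Rank at profiles of distinct locations on an interval. We have also characterized the Quantile mechanism, and found the networks and Euclidean spaces in which the randomized axioms are compatible.

Several questions remain. We have not described all the freedom available at tied profiles, or the full class of mechanisms when the divisibility conditions fail. It would also be useful to know whether strategyproofness in expectation permits Strong Proportionality for several facilities in the plane, and how many extra facilities are needed to restore universal truthfulness there.

\appendix
\section{Proof of Theorem~\ref{thm:droop}}
The Quantile mechanism is strategyproof because it selects fixed order statistics. It is Droop Proportional because any $q$ consecutive ranks include one of $q,2q,\dots,kq$. Conversely, let $f$ have both properties. The case $q=1$ is immediate, so let $q\ge2$. Reports now range over all of $X$.

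\begin{lemma}\label{lem:users}
The following hold at every profile $x$.
\begin{enumerate}
\item[(a)] If $q$ agents lie in $[u,v]$ and one of them is at $u$, then $d(u,f(x))\le v-u$.
\item[(b)] If $w<t$ is a nearest facility of an agent at $t$, then fewer than $q$ agents lie in $(w,t]$. The mirror image also holds.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), repeatedly move the lowest group among the $q$ agents up to the next of their locations. By Lemma~\ref{lem:basic}(a), the group's cost before a move is at most the length of the move plus its cost afterwards. The final cost is zero, and the lengths sum to at most $v-u$.

For (b), suppose that $q$ agents lie in $(w,t]$, including the agent at $t$. Repeatedly move the highest group among them down to the next of their locations. The group's option set contains $w$ and no point closer to its current position. Hence $w$ is the unique point of that set nearest to the new position, and it remains the group's nearest facility. Eventually $q$ co-located agents have positive cost, a contradiction.
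\end{proof}

Let $0\le h\le k$ and $a\in\R$. Let $A$ be a set of $(h+1)q-1$ agents, and fix all other reports. Write $z_1\le z_2\le\cdots$ for the sorted locations of $A$. Call a placement of $A$ above $a$ \emph{regular} if each of $z_q,z_{2q},\dots,z_{hq}$ is reported by only one member of $A$.

\medskip
\noindent\textbf{Claim 2:} If every regular placement yields at most $h$ facilities above $a$, then at every regular placement these facilities are exactly $z_q,z_{2q},\dots,z_{hq}$.

\medskip
The theorem follows by taking $h=k$, $A=N$, and $a$ below the given profile.

\begin{proof}[Proof of Claim 2]
We induct on $h$, the case $h=0$ being trivial. Here we call a regular placement \emph{tight} if $z_q-z_1<z_1-a$.

\emph{Step 1: counting facilities at tight placements.}
Lemma~\ref{lem:users}(a) gives a facility in $(a,z_q]$, however the other $hq-1$ agents of $A$ are placed above $z_q$. Apply the induction hypothesis to these agents, with threshold $z_q$. The facilities above $z_q$ are exactly $z_{2q},\dots,z_{hq}$, so there is exactly one facility $w$ in $(a,z_q]$.

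Let $i$ be the agent at $z_q$. If $h\ge2$, the interval $[z_q,z_{2q})$ contains $q$ agents, so $z_{2q}$ is not a nearest facility of $i$ by Lemma~\ref{lem:users}(b). Thus, for every $h\ge1$, the unique nearest facility of $i$ is $w$. Applying that lemma again gives
\begin{equation}\label{eq:star}
z_1\le w\le z_q,\qquad\text{and}\qquad z_q<\tfrac12(w+z_{2q})\ \text{ if }h\ge2.
\end{equation}

\emph{Step 2: at tight placements, $w=z_q$.}
Call a tight placement \emph{bad} if $w<z_q$, and suppose that one exists. If $h=1$, the agent at $z_{2q-1}$ uses $w$, contrary to Lemma~\ref{lem:users}(b). So let $h\ge2$, and put $c=z_{2q}$ and $\mu=(w+c)/2$.

Move $i$ to a point slightly above $w$, and then move the other $q-1$ of the lowest $q$ agents to $w$. By Lemma~\ref{lem:basic}, $w$ stays open, so the result is bad. Next, take the agents of ranks $q+1,\dots,2q-1$ that lie at or below $\mu$, and move them one at a time into $(\mu,c)$. Each has $w$ as a nearest facility before its move, so the move cannot open a point of $(w,z_q]$. By \eqref{eq:star}, the facility stays at $w$. Let $e>\mu$ be the new value of $z_{q+1}$, and put $L=\min\{e,2w-a\}$.

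Every report $t\in(w,L)$ by $i$ now gives a tight placement. The option set of $i$ contains $c$ and no point of $(w,z_q]$, so it has a least point $b$ above $w$. If $b<L$, a report slightly below $b$ would open $b$, contrary to Step 1. Hence $b\ge L$, and the facility is at $w$ for all $t\in(w,L)$. By \eqref{eq:star}, $L\le\mu<e$, and so $L=2w-a$.

Move $i$ to $w+0.5(w-a)$, and then move the lowest $q-1$ agents to $w+0.2(w-a)$. This placement is tight. By Lemma~\ref{lem:basic}(a), it has a facility $w'\in[w,w+0.4(w-a)]$, so it is bad. By \eqref{eq:star}, $w'-a\ge1.2(w-a)$. Repeating the construction makes the facility exceed the fixed point $c$, a contradiction.

\emph{Step 3: arbitrary regular placements.}
Let $z$ be regular. For $s\le q$, let $z^s$ be obtained by moving the agents of ranks $s,\dots,q$ to $z_s$. We show by induction on $s$ that $z_s$ is open at $z^s$. For $s=1$, this is Droop Proportionality.

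Suppose that the statement holds for $s-1$ and fails for $s$. Then $z_{s-1}<z_s$. By Lemma~\ref{lem:basic}(c), some $\ell\in[z_{s-1},z_s)$ is open when the agents of ranks $s,\dots,q$ report a point $t$ slightly above $\ell$. Leave one of them at $t$, and move the other $q-1$ of the lowest $q$ agents to $\ell$. The point $\ell$ stays open, and the placement is tight for $t$ close to $\ell$. This contradicts Step 2.

Taking $s=q$ shows that $z_q$ is open at every regular placement. The induction hypothesis for $h-1$, applied above $z_q$, identifies the remaining facilities.
\end{proof}

\section{Proof of Theorem~\ref{thm:beyond}}
\paragraph{Paths and cycles.}
Theorem~\ref{thm:main} covers paths and $\R$. On a cycle, order the agents cyclically by location, breaking ties by label. Choose an agent $j$ uniformly at random, and open facilities at $j$ and at every $q$th agent after $j$. Any $s\le q$ consecutive agents include a chosen agent with probability $s/q$. Strong Proportionality in expectation follows as on the line, using a shortest arc from $\alpha$ to $\beta$.

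For a fixed $j$, the mechanism is strategyproof. Agent $j$ has cost zero. Cutting the cycle at $x_j$ gives an interval with a facility at each end, and does not change any cost. The remaining facilities are fixed order statistics of the other agents' positions in that interval.

\paragraph{Setting for the impossibility.}
Let $X$ be $\R^m$ with $m\ge2$, or a network with a vertex $o$ of degree at least three. In $\R^m$, take three coplanar rays from the origin $o$, at angles of $120^\circ$. In a network, rescale so that the ball of radius $20$ around $o$ is a star, and take three of its legs as rays. In either case, shortest paths between points within distance $5$ of $o$ are unique, and we call them segments.

Suppose that $f$ satisfies both axioms. Fix $k-2$ quotas at distinct points whose distances from $o$ lie between $5$ and $6$. Each receives a facility almost surely, which leaves at most two other facilities. Divide the remaining $2q$ agents into singletons $A,B$ and groups $C,G$ of size $q-1$. The members of a group always report the same point. A \emph{pair} consists of one of $A,B$ and one of $C,G$, and is thus a quota.

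\medskip
\noindent\textbf{Claim 3:} Suppose that the four groups lie at distinct points within distance $1$ of $o$, and form two pairs whose segments are disjoint. Then, almost surely, exactly one location in each pair is open, and there is no other facility at distance less than $5$ from $o$.

\begin{proof}[Proof of Claim 3]
Extend the two segments slightly at both ends to disjoint segments $J_1,J_2$. Choose disjoint open neighborhoods $I_1,I_2$ of these within distance $2$ of $o$. Let pair $h$ move along a countable dense subset of $J_h$ containing its given locations, keeping its order.

We first check that Lemma~\ref{lem:two} holds for such a segment $J$ and neighborhood $I$, with tightness measured in $X$. Parametrize $J$ by length. Equality in the triangle inequality still puts $w(u,v)$ on the segment $[u,v]$, so the construction of $E_S$ is unchanged. Only the last paragraph of that proof needs attention, since facilities may now lie off $J$. Fix $\pl{u,v}$ in the interior of $J$ and a realization in $E_S$. Let $F(t)$ be the outcome when $S$ reports $t\in[u,v]$ and the other group reports $v$. We must show that $u\in F(u)$.

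In a network, let $b$ be the first point of $[u,v]$ in the option set of $S$. If $b=u$, we are done. Otherwise, for $t$ slightly below $b$, the closed ball of radius $b-t$ around $t$ lies in $[u,b]$. Hence $b\in F(t)$, and the original contradiction applies.

In $\R^m$, let $e$ be the unit direction of $J$. Choose $\rho>0$ such that $\pl{t,v'}$ is tight and lies in $J$ whenever $t\in[u,v]$ and $0<v'-t\le2\rho$. For a given $t$, take $v'$ with $\rho\le v'-t\le2\rho$. The upper group has cost $v'-t$ at $\pl{t,v'}$ and cannot gain by reporting $v$. Thus $F(t)$ avoids the open ball of radius $v'-t$ around $v'$, and hence also the open ball of radius $\rho$ around $t+\rho e$. In other words,
\[
2\rho\,(z-t)\cdot e\le\|z-t\|^2\qquad\text{for all }z\in F(t).
\]
Put $c(t)=d(t,F(t))$, and let $z\in F(t)$ be nearest to $t$. For a step of length $\eta$ towards $u$, Lemma~\ref{lem:basic}(a) gives
\[
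c(t-\eta e)^2\le\|z-t+\eta e\|^2\le(1+\eta/\rho)\,c(t)^2+\eta^2.
\]
Start from $c(v)=0$ and walk to $u$ in steps $\eta_1,\eta_2,\dots$. We obtain $c(u)^2\le\exp(d(u,v)/\rho)\sum_i\eta_i^2$. Letting the steps shrink shows that $c(u)=0$. The argument off $E_S$ is symmetric. Thus Lemma~\ref{lem:two} holds for placements in the interior of $J$, and we consider only these.

If pair 1 is tight, then $I_1$ contains a facility by \eqref{eq:post}, so $I_2$ contains at most one. By Lemma~\ref{lem:two}, a location of pair 2 is then open, wherever pair 2 is placed. Consequently, for any placement of pair 2, every tight placement of pair 1 yields at most one facility in $I_1$. Applying the lemma again shows that a location of pair 1 is open at every placement of the two pairs. The same holds for pair 2 by symmetry, and this accounts for both available facilities.
\end{proof}

\paragraph{The contradiction.}
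For $i\in\{1,2\}$ and $\beta\in[0.01,1]$, define the profile $x(i,\beta)$ as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Group&$A$&$B$&$C$&$G$\\
\midrule
Ray&$1$&$2$&$i$&$3$\\
Distance from $o$&$1$&$\beta$&$0.001$&$0.1$\\
\bottomrule
\end{tabular}
\end{center}
Claim 3 applies to the pairs $(A,C),(B,G)$ when $i=1$, and to the pairs $(B,C),(A,G)$ when $i=2$. Restrict $\beta$ to multiples of $0.001$, and fix a realization in which Claim 3 and \eqref{eq:post} hold at these finitely many profiles.

Call a group \emph{served} if its location is open. Each group's cost is either zero or at least $0.009$. By Lemma~\ref{lem:basic}(a), when a group moves, its cost changes by at most the distance moved. Hence whether $B$ is served does not depend on $\beta$, and whether $C$ is served does not depend on $i$. For $i=2$, exactly one of $B$ and $C$ is served, so whether $C$ is served does not depend on $\beta$ either. It follows that the same groups are served at $x(1,0.01)$ and at $x(1,1)$.

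Suppose that $C$ is not served. At $x(1,0.01)$, the quota $B\cup C$ and \eqref{eq:post} give $C$ a facility within distance $0.011$, so $B$ is served. At $x(1,1)$, the group $C$ forms a quota with one member of $G$. It therefore has a facility within distance $0.101$, so $G$ is served. But exactly one of $B$ and $G$ is served, a contradiction.

Thus at $x(1,1)$, almost surely $C$ is served and $A$ is not. The cost of $A$ is then $d(A,C)=0.999$. Strong Proportionality for the quota $A\cup C$ bounds its expected cost by $(1-1/q)\cdot0.999$. This contradiction completes the proof. \qed

\end{document}
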